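# The Price of Simulated Noise in Conditional Föllmer Flow: A Sharp $4/\pi^2$ Efficiency Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional Föllmer flow is trained by regression on data mixed with simulated noise, and the fitted sampler is then used to compute conditional means. We ask how much of the information in the data survives this round trip. For least squares over a smoothness class, we prove that expectations under the generated law are asymptotically normal at rate $n^{-1/2}$, with an explicit variance. The target needs no density.

With one noise draw per observation, the efficiency relative to a direct average is at most $4/\pi^2\approx0.405$ as the stopping time tends to $1$. The bound holds in every dimension, for every schedule, and for ODE and SDE samplers alike. The constant is best possible.

The original estimator shares $n$ draws among all $n$ observations. Without covariates, the sharp bound for its ODE sampler is $1/2$, although the loss has $n^2$ terms. With uniform Föllmer times, the efficiency for the mean of a bounded density tends to zero. For a finitely supported response it does so exponentially fast.

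*Keywords:* asymptotic efficiency, central limit theorem, flow matching, simulated noise.

## 1 Introduction

Generative models are increasingly used as statistical estimators. One fits a sampler, draws from it as often as desired, and averages. The error of this last step can be made negligible, but the randomness used in training stays in the fitted model. It is natural to compare the result with an average of the original data.

Chang et al. (2024) provide a concrete setting for this comparison. They fit the velocity of the conditional Föllmer flow by least squares and estimate conditional means and standard deviations from the generated samples. Their loss pairs each of $n$ observations with the same $m$ simulated times and noise vectors. Taking $m=n$, they bound the integrated squared Wasserstein error at rate $(\log n)^{-1/2}$. We ask what fraction of the sample size is effectively left when a mean is computed in this way.

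Convergence rates do not answer this question. Nearly minimax rates are known for diffusion models and flow matching (Oko et al., 2023; Fukumizu et al., 2025). For conditional flows, Huang et al. (2027) obtain bounds that hold with one auxiliary draw per observation and do not depend on the number of draws.

Finer results are available in other settings. The closest is the exact risk of a fitted Gaussian model as a function of the simulation budget, also in Huang et al. (2027). George et al. (2025) compute the effect of the number of draws on random feature denoisers. Chewi et al. (2025) prove that diffusion score matching is efficient in parametric families when the noise is integrated out, and Koehler et al. (2023) relate the efficiency of ordinary score matching to isoperimetry. Mena et al. (2025) give limit theorems for estimated rectified flows and an influence function for the velocity at a point. Eguchi (2026) and Dance et al. (2026) combine flow matching with debiased estimating equations. To our knowledge, no distribution-free efficiency bound for generated expectations has been given. We obtain three results.

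Firstly, we prove a central limit theorem for generated expectations in a nonparametric model, without undersmoothing or debiasing. It covers shared and private noise, and samplers with any smooth Langevin coefficient.

Secondly, we find the least possible variance. With $k$ private draws per observation, it exceeds that of a direct average by a factor of at least $1+(\pi^2/4-1)/k$ as the stopping time tends to $1$, and this is sharp. The corresponding factor for the classical method of simulated moments is $1+1/k$ (McFadden, 1989). For shared noise, our lower bound depends on how the flow map couples different conditions through a common seed.

Thirdly, we show that the loss can be much larger. Uniform Föllmer times produce a logarithmically diverging variance. For a discrete response, the variance of the ODE sampler is exponential in $(1-T)^{-1}$, where $T$ is the stopping time. A Langevin term reduces it to a polynomial.

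Section 2 defines the generated expectations, and Section 3 describes the training. Section 4 states the results, Section 5 gives two examples, and Section 6 discusses their scope. The proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|U\|=(\mathbb E|U|^2)^{1/2}$. The operators $\nabla$ and $\Delta$ act on $x=(x^{(1)},\dots,x^{(d)})$, and a dot denotes a time derivative. Put $\sigma_t=\sqrt{1-t^2}$. The stopping time $T\in(0,1)$ is fixed when $n\to\infty$, and limits $T\to1$ are taken afterwards. Constants $c,C>0$ may change between occurrences. They do not depend on $n$, and in Theorem 3 and its proof they do not depend on $T$.

### 2.2 Conditional Föllmer Flow and Generated Expectations

Let $(X,Y)$ take values in $\mathbb R^d\times\mathcal Y$, and let $f$ be a real function on this space.

**Assumption 1 (Target).** We have $X\in[0,1]^d$, and one of the following holds:

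- $\mathcal Y$ is finite. In this case we set $d_y=0$ and ignore derivatives in $y$.
- $\mathcal Y$ is a cube in $\mathbb R^{d_y}$, and $\mathbb P(X\in dx\mid Y=y)=e^{\ell(x,y)}\nu(dx)$, where each $y$-derivative of $\ell$ of positive order is bounded.

**Assumption 2 (Test function).** The function $f$ is smooth, and $\nabla f$ and each of its derivatives in $(x,y)$ are bounded. Write $L=\sup|\nabla f|$.

The second case of Assumption 1 is the condition in Section E of Chang et al. (2024), imposed on higher derivatives as well. No regularity in $x$ is required. The choice $f(x,y)=a(y)x^{(1)}$ gives weighted conditional means.

Let $W\sim\mathcal N(0,\mathbf I_d)$ be independent of $(X,Y)$. Define

$$
I_t=tX+\sigma_tW,\qquad D(x,y,t)=\mathbb E(X\mid I_t=x,Y=y).
$$

The conditional Föllmer velocity and its regression residual are

$$
v(x,y,t)=\mathbb E(\dot I_t\mid I_t=x,Y=y)=\frac{D(x,y,t)-tx}{\sigma_t^2},
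$$

$$
\varepsilon_t=\dot I_t-v(I_t,Y,t)=\frac{X-D(I_t,Y,t)}{\sigma_t^2}.
$$

The residual is bounded on $[0,T]$. The conditional density $p_t$ of $I_t$ given $Y$ satisfies $\nabla\log p_t=tv-x$. We denote the flow map of $v$ from time $t$ to time $T$ by $F_{t,T}(\cdot,y)$.

**Definition 1 (Generated expectation).** Fix a smooth function $\kappa:[0,T]\to[0,\infty)$. For a velocity field $u$, solve

$$
dZ_t^u=\{(1+t\kappa_t)u(Z_t^u,Y,t)-\kappa_tZ_t^u\}\,dt+\sqrt{2\kappa_t}\,d\beta_t,\qquad Z_0^u\sim\mathcal N(0,\mathbf I_d), \tag{1}
$$

where $Y$, $Z^u_0$ and the Brownian motion $\beta$ are independent of each other and of the training sample. The generated expectation is $\Theta(u)=\mathbb Ef(Z_T^u,Y)$.

The choice $\kappa=0$ is the ODE sampler. A positive $\kappa$ adds a Langevin term whose score is computed from $u$. In both cases $(Z_t^v,Y)$ has the law of $(I_t,Y)$ (Albergo et al., 2023). The estimand is therefore $\theta=\Theta(v)=\mathbb Ef(I_T,Y)$.

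**Definition 2 (Sensitivity process).** Let $g_t(x,y)=\mathbb E\{f(Z_T^v,y)\mid Z_t^v=x,Y=y\}$, and set

$$
G_t=g_t(I_t,Y)-\mathbb E\{f(I_T,Y)\mid Y\},\qquad 
\xi_t=(1+t\kappa_t)\,\nabla g_t(I_t,Y)\cdot\varepsilon_t .
$$

For the ODE sampler, $g_t(x,y)=f(F_{t,T}(x,y),y)$. The following properties are proved in Section A.

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

*(i) If $H$ is $\nabla g$, $D$, or the covariance of $X$ given $(I_t,Y)=(x,y)$, then $|\partial_t^j\partial_{x,y}^\alpha H|\le C_{j,\alpha}(1+|x|)^j$ on $[0,T]$ for all $j$ and $\alpha$.*

*(ii) We have $\mathbb E(G_0\mid X,Y)=0$, $\|G_t\|\le\|G_T\|$ and $\mathbb E(\xi_t\mid I_t,Y)=0$.*

*(iii) We have $\frac d{dt}\mathbb E(G_t\mid X,Y)=\mathbb E(\xi_t\mid X,Y)$. If $\kappa=0$, then $\dot G_t=\xi_t$.*

## 3 Training Procedure

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. Fix a probability density $\rho$ and a weight $w$, both smooth and positive on $[0,T]$. A *draw* is a pair $(t,W)\sim\rho\otimes\mathcal N(0,\mathbf I_d)$. Draws are independent of each other and of the data.

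**Definition 3 (Designs).** In the *private design*, each observation is paired with $k$ draws of its own, where $k$ is fixed. In the *shared design*, every observation is paired with each of the same $m$ draws, where $n/m\to\lambda\in[0,\infty)$.

Let $\mathbb P_n$ denote the average over the resulting $nk$ or $nm$ pairs. The empirical loss is

$$
\widehat{\mathcal L}(u)=\mathbb P_n\big\{w(t)\,|\dot I_t-u(I_t,Y,t)|^2\big\}. \tag{2}
$$

The loss of Chang et al. (2024) is the shared design with $\lambda=1$, $\rho=1/T$ and $w=1$.

**Remark 1.** Other schedules are covered by $(\rho,w)$. Write $a_rX+b_rW=c_rI_{t(r)}$, with $c=(a^2+b^2)^{1/2}$ and $t=a/c$, and suppose $t'>0$. The substitution $\tilde u(cx,y,r)=c'x+ct'u(x,y,t)$ turns its loss into (2), with $w=(ct')^2$ and $\rho$ the density of $t(r)$. For the trigonometric interpolant, $\rho\propto1/\sigma_t$.

Let $\hat v\in\mathcal V$ be a measurable estimator satisfying $\widehat{\mathcal L}(\hat v)\le\inf_{\mathcal V}\widehat{\mathcal L}+\delta_n$, where $0<\delta_n=o(1/n)$.

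**Assumption 3 (Hypothesis class).** The class $\mathcal V$ is convex, and there are $K\ge1$ and $0<\gamma<1/2$ such that:

(a) For $u\in\mathcal V$, the field $u+tx/\sigma_t^2$ and its first two $x$-derivatives are continuous and bounded by $K$.

(b) For $R\ge1$ and $0<\eta\le1$, the class has an $\eta$-net in the supremum norm on $\{|x|\le R\}$ whose log-cardinality is at most $KR^K\eta^{-\gamma}$.

(c) For some $c>0$, it contains $v\pm ch$, where $h=(1+t\kappa_t)\nabla g_t/(w\rho)$.

An ordinary smoothness ball meets these requirements. For an integer $s>2(d+d_y+1)$, let $\mathcal V_{s,M}$ consist of the $C^s$ fields $u=b-tx/\sigma_t^2$ such that $|b|,|\nabla b|,|\nabla^2b|\le M$ and $|\partial_{x,y,t}^\alpha b|\le M(1+|x|)^s$ for $|\alpha|\le s$.

**Proposition 2.** *Under Assumption 1, for all sufficiently large $M$, the class $\mathcal V_{s,M}$ satisfies Assumption 3 simultaneously for all $\kappa,\rho,w$ and all $f$ satisfying Assumption 2.*

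The proof is in Section B.

## 4 Theoretical Analysis

Four numbers describe the problem:

$$
\mathcal S=\|\mathbb E(G_T\mid X,Y)\|^2,\qquad \mathcal R=\|G_T\|^2,
$$

$$
\mathcal A=\int_0^T\frac{\|\xi_t\|^2}{\rho(t)}\,dt,\qquad 
\mathcal B=\int_0^T\frac{\|\mathbb E(\xi_t\mid W)\|^2}{\rho(t)}\,dt .
$$

The number $\mathcal S$ is the usual efficiency bound for $\theta$ when the law of $Y$ is given. For finite $\mathcal Y$, it is attained by averaging $\mathbb E_Wf(TX_i+\sigma_TW,Y_i)$ within each class. Since $\|f(I_T,Y)-f(X,Y)\|\to0$, both $\mathcal S$ and $\mathcal R$ converge to

$$
\mathcal S_*=\mathbb E\operatorname{Var}\{f(X,Y)\mid Y\}
$$

as $T\to1$. Our first theorem is proved in Section C.

**Theorem 1.** *Under Assumptions 1–3, $\sqrt n\{\Theta(\hat v)-\theta\}$ converges in law to $\mathcal N(0,V)$, where*

$$
V=\begin{cases}\mathcal S+(\mathcal A-\mathcal S)/k&\text{in the private design},\\ \mathcal S+\lambda\mathcal B&\text{in the shared design}.\end{cases}
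$$

We call $\mathcal S/V$ the *efficiency*. It does not depend on $w$ or $\mathcal V$. The shared design is fully efficient if $m/n\to\infty$. With a finite budget, one might hope to recover efficiency by tuning $\rho$ or $\kappa$. Our main theorem, proved in Section D, gives the limit of such tuning.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\mathcal S_*>0$.*

*(i) For every $\rho$ and $\kappa$, whenever $\mathcal R>0$,*

$$
\mathcal A\ge\mathcal R\,\arcsin^2\sqrt{\mathcal S/\mathcal R}. \tag{3}
$$

*Consequently, in the private design,*

$$
\limsup_{T\to1}\ \sup_{\rho,\kappa}\ \frac{\mathcal S}{V}\le\frac{k}{k-1+\pi^2/4}.
$$

*(ii) Let $\kappa=0$ and $\bar f(z)=\mathbb Ef(F_{0,T}(z,Y),Y)$. For every $\rho$,*

$$
\sqrt{\mathcal B}\ge\sqrt{\operatorname{Var}\bar f(W)}-L\sigma_T. \tag{4}
$$

*If $Y$ is constant, the shared design therefore has $\limsup_{T\to1}\sup_\rho\mathcal S/V\le1/(1+\lambda)$.*

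*(iii) Both efficiency bounds are sharp. Take $d=1$, $Y$ constant, $f=x$ and $\kappa=0$. For each $\epsilon>0$ there is a law on $[0,1]$ such that, for all $T$ near $1$,*

$$
\inf_\rho\mathcal A\le(\pi^2/4+\epsilon)\mathcal S,\qquad \inf_\rho\mathcal B\le(1+\epsilon)\mathcal S .
$$

**Remark 2.** For the ODE sampler, the constant has a geometric explanation. All the variables $G_t$ have the same law, so they trace a curve on a sphere in $L^2$. Given $Y$, the curve starts at a function of the noise and ends near a function of the data. These are orthogonal, so the curve must travel almost a quarter of a great circle. The variance $\mathcal A$ is its kinetic energy. The extremal curve is the Gaussian rotation used in the Maurey–Pisier inequality (Pisier, 1986).

The variance $\mathcal A$ is not specific to least squares. Take $k=1$, and let $P_0$ be the law of one training example, with input $(I_t,Y,t)$ and label $\dot I_t$. The following is proved in Section E.

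**Proposition 3.** *Let Assumptions 1 and 2 hold, with $\mathcal A>0$. For small $|a|$, put $dP_a=\{1+a\xi_t/\rho(t)\}\,dP_0$, and let $v_a$ be the regression function of $P_a$. The input law does not depend on $a$. Every estimator $\tilde\theta_n$ based on $n$ independent examples satisfies*

$$
\lim_{b\to\infty}\liminf_{n\to\infty}\sup_{|a|\le b/\sqrt n}n\,\mathbb E_{P_a}\{\tilde\theta_n-\Theta(v_a)\}^2\ge\mathcal A .
$$

Thus no general-purpose regression method, including a neural network, improves on $\mathcal A$ in the local minimax sense. To do better at $P_0$, a method must rely on structure that these nearby regression problems lack, such as the exact law of the noise.

We next show how far the variance can exceed the bounds of Theorem 2. Define

$$
\operatorname{mmse}(t)=\|X-D(I_t,Y,t)\|^2,\qquad \mathfrak d=\liminf_{t\to1}\operatorname{mmse}(t)/\sigma_t^2 .
$$

This is a conditional version of the lower MMSE dimension of Wu and Verdú (2011). Jensen's inequality gives $\mathcal B\le\mathcal A$, so each statement below applies to both designs. The proof is in Section F.

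**Theorem 3.** *Let Assumption 1 hold.*

*(i) Let $\kappa=0$ and $\rho=1/T$, and let $\mathcal B_j$ correspond to $f=x^{(j)}$. Then*

$$
\liminf_{T\to1}\frac{\sum_{j=1}^d\mathcal B_j}{\log\{1/(1-T)\}}\ge\frac{\mathfrak d^2}{8d}.
$$

*If the conditional laws have uniformly bounded Lebesgue densities, then $\mathfrak d>0$.*

*(ii) Let $\kappa=0$, $d=1$ and $\mathcal Y$ be finite. Suppose that, given a label $y_0$ of positive probability, $X$ takes finitely many values, with largest consecutive gap $\Lambda>0$. Let $f=x\,\mathbb 1(y=y_0)/\mathbb P(Y=y_0)$. Then, for $T$ near $1$ and every $\rho$,*

$$
\mathcal B\ge c\,\sigma_T^3\exp\{\Lambda^2/(8\sigma_T^2)\}.
$$

*(iii) If $\kappa=1$ and $\rho=1/T$, then $\mathcal A\le d\,\mathcal R/(2\sigma_T^4)$ for every $f$ satisfying Assumption 2.*

Part (i) is an effect of the schedule. For truncated normal targets, bound (S.4) below shows that $\mathcal A$ stays bounded under trigonometric times. Part (ii) is an effect of the sampler, since (iii) can use the same fitted velocity.

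## 5 Examples

### 5.1 A Gaussian Response

The variance formulas are explicit for $X\sim\mathcal N(0,1)$, $f=x$ and $\kappa=0$. This law is unbounded, and we use it only to illustrate the formulas. Here $v=0$, $\xi_t=X-tW/\sigma_t$, $\mathcal S=T^2$ and $\mathcal R=1$. With $\alpha=\arcsin T$, we obtain the following values. The efficiencies are evaluated at $T=0.999$, the value recommended by Chang et al. (2024).

| Times | $\mathcal A$ | $\mathcal B$ | Private, $k=1$ | Shared, $m=n$ |
|---|---|---|---|---|
| Föllmer | $T\operatorname{artanh}T$ | $T\operatorname{artanh}T-T^2$ | $0.26$ | $0.26$ |
| Trigonometric | $\alpha^2$ | $\alpha(\alpha-T\sigma_T)/2$ | $0.43$ | $0.47$ |

With Föllmer times, the $n^2$ shared pairs give exactly the variance of $n$ private pairs. Trigonometric times attain equality in (3) for every $T$, and their private efficiency decreases to $4/\pi^2$ as $T\to1$.

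### 5.2 A Contrast Between Two Conditions

Let $d=1$, $\kappa=0$ and $Y\in\{0,1\}$. Take $f=a(y)x$, with $a(1)=1/\mathbb P(Y=1)$ and $a(0)=-1/\mathbb P(Y=0)$. Then $\theta/T$ is the difference of the two conditional means, and

$$
\bar f(z)=F_{0,T}(z,1)-F_{0,T}(z,0).
$$

By (4), shared noise is costly when the effect of changing the label varies across seeds.

In the opposite case, suppose that $X=\mu(Y)+\zeta$, with $\zeta$ independent of $Y$. The two flows are translates of one another, so $\xi_t$ equals $a(Y)$ times a function of $(\zeta,W,t)$. Since $\mathbb Ea(Y)=0$, we get $\mathcal B=0$. The shared design is then fully efficient for the contrast.

## 6 Discussion

One noise draw per observation can be enough for a rate of convergence. As $T\to1$, it nevertheless costs more than $59\%$ of the effective sample size for every nondegenerate generated expectation considered here. Further draws remove this cost, and Theorem 1 says how many are needed.

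The results have definite limits. Theorem 1 concerns convex classes and exact integration of (1). ReLU classes are covered only by Proposition 3, and a correctly specified parametric model can do better. The variances are asymptotic at fixed $T$, and in the setting of Theorem 3(ii) the normal approximation may need a very large sample. We have not treated the conditional mean at a single value of a continuous covariate.

Two questions remain. The first is whether the bound $1/(1+\lambda)$ extends to SDE samplers. The second is the best constant for a given non-Gaussian law. The curve in Remark 2 has a constant marginal law, as in the generalized incompressible flows of Brenier (1989), so his least action problem with independent endpoints is a natural comparison.

# Supplementary Material

## A Proof of Proposition 1

**(i)** Given $(I_t,Y)=(x,y)$, the law of $X$ is its law given $Y=y$, reweighted by $\exp(a\cdot X-b|X|^2/2)$, where $a=tx/\sigma_t^2$ and $b=t^2/\sigma_t^2$. Every derivative of a posterior moment in $(a,b,y)$ is a polynomial in posterior expectations of bounded variables, and is therefore bounded. By the chain rule, each time derivative contributes at most one factor $1+|x|$. This proves the claim for $D$ and the covariance.

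The drift $\mu=(1+t\kappa)v-\kappa x$ thus has bounded $(x,y)$-derivatives of every positive order. The noise in (1) is additive. Hence the variational equations give deterministic bounds on all derivatives of positive order of $Z_T^v$ in its starting point and in $y$. By Assumption 2, $\nabla g$ and all its $(x,y)$-derivatives are bounded.

The backward equation is

$$
\partial_tg+\mu\cdot\nabla g+\kappa\Delta g=0,\qquad g_T=f. \tag{S.1}
$$

Differentiate it and use $|\partial_t^i\partial_{x,y}^\alpha\mu|\le C(1+|x|)^{i+1}$. Induction on $j$ gives the remaining bounds.

**(ii)** The process $g_t(Z_t^v,Y)$ is a martingale, and $(Z_t^v,Y)$ has the law of $(I_t,Y)$. Hence $\mathbb E(G_t\mid Y)=0$ and $\|G_t\|\le\|G_T\|$. Since $G_0$ depends only on $(W,Y)$, we get $\mathbb E(G_0\mid X,Y)=0$. The last claim follows from $\mathbb E(\varepsilon_t\mid I_t,Y)=0$.

**(iii)** By (i) and (S.1), the curve $G_t$ is continuously differentiable in $L^2$, with

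$$
\dot G_t=\nabla g\cdot\{\dot I_t-(1+t\kappa)v+\kappa I_t\}-\kappa\Delta g .
$$

For $\kappa=0$ this is $\xi_t$. In general, Gaussian integration by parts gives

$$
\mathbb E(\Delta g\mid X,Y)=\mathbb E(\nabla g\cdot W/\sigma_t\mid X,Y).
$$

Since $I_t-W/\sigma_t=t\dot I_t$, it follows that $\mathbb E(\dot G_t\mid X,Y)=\mathbb E(\xi_t\mid X,Y)$. $\square$

## B Proof of Proposition 2

Convexity and (a) are immediate. The entropy bound for $C^s$ balls (van der Vaart and Wellner, 1996, Theorem 2.7.1) gives (b) with $\gamma=(d+d_y+1)/s<1/2$.

By Proposition 1(i), $v\in\mathcal V_{s,M/2}$ for large $M$. By the same proposition, $ch$ satisfies the bounds imposed on $b$, with constant $M/2$, when $c$ is small. This gives (c). $\square$

## C Proof of Theorem 1

For fields evaluated at $(I_t,Y,t)$, and for the residual $\varepsilon$, write

$$
\langle a,b\rangle_w=\int_0^T\rho w\,\mathbb E(a\cdot b)\,dt,\qquad \langle a,b\rangle_n=\mathbb P_n(w\,a\cdot b).
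$$

The associated norms are $\|\cdot\|_w$ and $\|\cdot\|_n$. We need two lemmas.

**Lemma 1.** *If $e$, $\nabla e$ and $\nabla^2e$ are bounded by a fixed constant, then*

$$
|\Theta(v+e)-\theta-\langle e,h\rangle_w|\le C\|e\|_w^{3/2}.
$$

*Proof.* Put $u=v+e$ and $a_t=(1+t\kappa_t)\nabla g_t\cdot e$. Apply Itô's formula to $g_t(Z_t^u,Y)$ and use (S.1). This gives the first identity below, and the definition of $h$ gives the second:

$$
\Theta(u)-\theta=\int_0^T\mathbb Ea_t(Z_t^u,Y)\,dt,\qquad 
\langle e,h\rangle_w=\int_0^T\mathbb Ea_t(Z_t^v,Y)\,dt .
$$

Drive both processes with the same initial point and Brownian motion. Since $u$ is Lipschitz, Grönwall's inequality gives

$$
|Z_t^u-Z_t^v|\le C\int_0^T|e(Z_r^v,Y,r)|\,dr,
$$

so $\|Z_t^u-Z_t^v\|\le C\|e\|_w$. The Hessian of $a_t$ is bounded, and $|\nabla a_t|\le C(|e|+|\nabla e|)$. Taylor expansion at $Z_t^v$ therefore bounds the remainder by

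$$
C\big(\|e\|_w^2+\|\nabla e\|_w\|e\|_w\big).
$$

For each coordinate $e^{(j)}$, integration by parts against $p_t$ gives

$$
\mathbb E|\nabla e^{(j)}|^2=-\mathbb E\big[e^{(j)}\{\Delta e^{(j)}+\nabla e^{(j)}\cdot\nabla\log p_t\}\big]\le C\|e^{(j)}\|,
$$

with all functions evaluated at $(I_t,Y,t)$. Thus $\|\nabla e\|_w^2\le C\|e\|_w$. As $\|e\|_w$ is bounded, the lemma follows. $\square$

Choose $a$ with $1/3<a<1/(2+2\gamma)$, and put $r_n=n^{-a}$.

**Lemma 2.** *With probability tending to one, every $e\in\mathcal V-v$ satisfies*

$$
|\langle\varepsilon,e\rangle_n|+\big|\|e\|_n^2-\|e\|_w^2\big|+|\langle e,h\rangle_n-\langle e,h\rangle_w|\le r_n\|e\|_w+r_n^2 .
$$

*Proof.* Since $\langle\varepsilon,e\rangle_w=0$, each term has the form $|\mathbb P_n\phi-\mathbb E\phi|$, with $|\phi|\le C$ and $\mathbb E\phi^2\le C\|e\|_w^2$.

In both designs, $\mathbb P_n\phi$ is a convex combination of averages of at least $cn$ independent, identically distributed terms. For the shared design, average over all matchings of size $\min(n,m)$ between observations and draws, as in Hoeffding (1963). By Jensen's inequality, Bernstein's bound on the moment generating function still applies. Therefore

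$$
\mathbb P\big\{|\mathbb P_n\phi-\mathbb E\phi|>C(\|e\|_w\sqrt{z/n}+z/n)\big\}\le2e^{-z}.
$$

Take $\eta=n^{-1/(1+\gamma)}$, $R=\log n$ and $z=2KR^K\eta^{-\gamma}$. Then $z/n=o(r_n^2)$. With probability tending to one, the resulting bounds hold at all points of the net in Assumption 3(b).

For large $n$, $\sup_t\mathbb P(|I_t|>R)\le\eta^2$. By Markov's inequality, $\mathbb P_n\mathbb 1(|I_t|>R)\le\eta$ with probability tending to one. Replacing $e$ by a nearest net point then changes each of the three terms, and $\|e\|_w$, by $O(\eta)=o(r_n^2)$. $\square$

We now prove the theorem in three steps. Write $\hat e=\hat v-v$.

**Step 1.** By convexity, $v\in\mathcal V$. Since $\widehat{\mathcal L}(v+e)=\|\varepsilon-e\|_n^2$, we have

$$
\|\hat e\|_n^2\le2\langle\varepsilon,\hat e\rangle_n+\delta_n .
$$

Lemma 2 gives $\|\hat e\|_w=O_p(r_n)$. Hence all three terms in that lemma are $O_p(r_n^2)$ at $\hat e$.

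**Step 2.** We use the interior position of $v$ to obtain an approximate normal equation, in the spirit of Nickl (2007). The fields $\hat v+\sqrt{\delta_n}(\pm ch-\hat e)$ belong to $\mathcal V$, so their losses are at least $\widehat{\mathcal L}(\hat v)-\delta_n$. Expanding the squares gives

$$
c\,|\langle\hat e-\varepsilon,h\rangle_n|\le\langle\varepsilon-\hat e,\hat e\rangle_n+C\sqrt{\delta_n}=o_p(n^{-1/2}).
$$

By Lemmas 1 and 2, and because $r_n^{3/2}=o(n^{-1/2})$,

$$
\Theta(\hat v)-\theta=\langle\varepsilon,h\rangle_n+o_p(n^{-1/2})=\mathbb P_n\psi+o_p(n^{-1/2}),\qquad \psi=\xi_t/\rho(t). \tag{S.2}
$$

**Step 3.** The variable $\psi$ is bounded and centered, with variance $\mathcal A$. By Proposition 1,

$$
\psi_1:=\mathbb E(\psi\mid X,Y)=\int_0^T\mathbb E(\xi_t\mid X,Y)\,dt=\mathbb E(G_T\mid X,Y),
$$

which has variance $\mathcal S$. The variable $\psi_2=\mathbb E(\psi\mid t,W)$ has variance $\mathcal B$.

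In the private design, $\mathbb P_n\psi$ averages $n$ independent, identically distributed blocks of variance $\mathcal S+(\mathcal A-\mathcal S)/k$.

In the shared design, the $nm$ values of $\psi-\psi_1-\psi_2$ are uncorrelated, so their average is $O_p\{(nm)^{-1/2}\}$. What remains is an average of $n$ copies of $\psi_1$ plus an independent average of $m$ copies of $\psi_2$. The classical central limit theorem completes both cases. $\square$

## D Proof of Theorem 2

Write $\mathsf P=\mathbb E(\cdot\mid X,Y)$ and $\mathsf Q=\mathbb E(\cdot\mid W)$. The Cauchy–Schwarz inequality gives

$$
\inf_\rho\mathcal A=\Big(\int_0^T\|\xi_t\|\,dt\Big)^2,\qquad 
\inf_\rho\mathcal B=\Big(\int_0^T\|\mathsf Q\xi_t\|\,dt\Big)^2 . \tag{S.3}
$$

The infima are approached by taking $\rho$ proportional to smooth positive upper approximations of the continuous integrands.

### D.1 Proof of Theorem 2(i)

Let $q_t=\|\mathsf PG_t\|$, so that $q_0=0$ and $q_T=\sqrt{\mathcal S}$. By Proposition 1(ii), $\xi_t$ is orthogonal to $G_t$. Proposition 1(iii) therefore gives

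$$
\frac12\frac d{dt}q_t^2=\mathbb E(\xi_t\,\mathsf PG_t)=\mathbb E\Big\{\xi_t\Big(\mathsf PG_t-\frac{q_t^2}{\mathcal R}G_t\Big)\Big\}.
$$

Since $\mathbb E(G_t\mathsf PG_t)=q_t^2$ and $\|G_t\|^2\le\mathcal R$,

$$
\Big\|\mathsf PG_t-\frac{q_t^2}{\mathcal R}G_t\Big\|^2\le q_t^2\Big(1-\frac{q_t^2}{\mathcal R}\Big).
$$

Wherever $0<q_t<\sqrt{\mathcal R}$, it follows that

$$
\frac d{dt}\Big\{\sqrt{\mathcal R}\arcsin\frac{q_t}{\sqrt{\mathcal R}}\Big\}\le\|\xi_t\| .
$$

If $\mathcal S=0$, there is nothing to prove. Otherwise, let $t_1$ be the first time at which $q=\sqrt{\mathcal S}$, and let $t_0$ be the last zero of $q$ before $t_1$. Integrating over $(t_0,t_1)$ and using (S.3) proves (3).

Finally, $\mathcal S$ and $\mathcal R$ do not depend on $(\rho,\kappa)$, and their ratio tends to one. This gives the efficiency bound. $\square$

### D.2 Proof of Theorem 2(ii)

Now $\xi_t=\dot G_t$, so (S.3) gives

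$$
\sqrt{\mathcal B}\ge\|\mathsf QG_0\|-\|\mathsf QG_T\| .
$$

We have $\mathsf QG_0=\bar f(W)-\theta$. The variable $\mathsf QG_T$ is a centered $L\sigma_T$-Lipschitz function of $W$, so the Gaussian Poincaré inequality gives $\|\mathsf QG_T\|\le L\sigma_T$. This proves (4). For constant $Y$, we have $\operatorname{Var}\bar f(W)=\mathcal R$, and the efficiency bound follows. $\square$

### D.3 Proof of Theorem 2(iii)

Let $X$ have the law $\mathcal N(1/2,\tau^2)$ conditioned on $[0,1]$. Put

$$
b_t^2=\sigma_t^2+t^2\tau^2,\qquad \alpha_t=\arctan(\tau t/\sigma_t).
$$

Limits in this proof are taken as $\tau\to0$ and $\sigma_T/\tau\to0$. Then $\mathcal S/b_T^2\to1$, $\mathcal R/b_T^2\to1$ and $\alpha_T\to\pi/2$.

The posterior of $X$ is a normal law of variance $\tau^2\sigma_t^2/b_t^2$ conditioned on an interval. Conditioning a normal law on an interval does not increase its variance (Brascamp and Lieb, 1976). Hence

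$$
\partial_xv=-\frac t{\sigma_t^2}+\frac t{\sigma_t^4}\operatorname{Var}(X\mid I_t=x)\le\frac{t(\tau^2-1)}{b_t^2}=\frac{\dot b_t}{b_t}.
$$

It follows that $0<\partial_xF_{t,T}\le b_T/b_t$. Since $\|\varepsilon_t\|\le\tau/(\sigma_tb_t)$, we obtain

$$
\|\xi_t\|\le\frac{b_T\,\tau}{\sigma_tb_t^2}=b_T\dot\alpha_t . \tag{S.4}
$$

By (S.3), $\inf_\rho\mathcal A\le\pi^2b_T^2/4$. This proves the first claim.

For the second, define $\Gamma(\alpha_t)=G_t/b_T$ on $[0,\alpha_T]$. Then $\|\Gamma'\|\le1$, and $\|\Gamma\|$ is constant and tends to one. Also $\mathsf Q\Gamma(0)=\Gamma(0)$, while $\|\mathsf Q\Gamma(\alpha_T)\|=\sigma_T/b_T\to0$. The endpoints are thus asymptotically orthonormal. Put

$$
\Gamma_*(\alpha)=\frac{\sin(\alpha_T-\alpha)\,\Gamma(0)+\sin\alpha\,\Gamma(\alpha_T)}{\sin\alpha_T},\qquad 
J(U)=\int_0^{\alpha_T}\big(\|U'\|^2-\|U\|^2\big)\,d\alpha .
$$

We have $J(\Gamma)\le o(1)$ and $J(\Gamma_*)=o(1)$. The difference $U=\Gamma-\Gamma_*$ vanishes at both endpoints, and $\Gamma_*''=-\Gamma_*$. Wirtinger's inequality on an interval of length at most $\pi/2$, followed by integration by parts, gives

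$$
\frac34\int_0^{\alpha_T}\|U'\|^2\,d\alpha\le J(U)=J(\Gamma)-J(\Gamma_*)\le o(1).
$$

Consequently,

$$
\int_0^{\alpha_T}\|\mathsf Q\Gamma'\|\,d\alpha=\int_0^{\alpha_T}\|\mathsf Q\Gamma_*'\|\,d\alpha+o(1)\longrightarrow\int_0^{\pi/2}\sin\alpha\,d\alpha=1 .
$$

By (S.3), $\inf_\rho\mathcal B/\mathcal S\to1$. $\square$

## E Proof of Proposition 3

The variable $\psi=w\,h\cdot(\dot I_t-v)$ in (S.2) is a bounded function of the training example, with mean zero given the input. Thus $P_a$ is a probability law for small $|a|$, and its input law is that of $P_0$.

Let $\Sigma$ be the covariance of $\varepsilon_t$ given the input. Then $v_a=v+a\,w\Sigma h$. By Proposition 1(i) and Lemma 1,

$$
\Theta(v_a)=\theta+a\langle w\Sigma h,h\rangle_w+o(a)=\theta+a\mathcal A+o(a).
$$

The family $(P_a)$ is differentiable in quadratic mean at zero, with score $\psi$ and information $\mathcal A$. In such a family, the local asymptotic minimax risk under squared loss is at least the squared derivative of the estimand divided by the information (van der Vaart, 1998, Theorem 8.11). Here this ratio is $\mathcal A$. $\square$

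## F Proof of Theorem 3

### F.1 Proof of Theorem 3(i)

Let $H_t=F_{t,T}(I_t,Y)$ and $\phi(t)=\mathbb E\{(H_t-I_T)\cdot W\}$. Then $\phi(T)=0$. By Proposition 1(iii), the coordinates of $\dot H_t$ are the processes $\xi_t$ for the coordinate functions. Hence $\dot\phi^2\le d\|\mathsf Q\dot H_t\|^2$, and Hardy's inequality gives

$$
\sum_j\mathcal B_j\ge\frac Td\int_0^T\dot\phi^2\,dt\ge\frac T{4d}\int_0^T\frac{\phi(t)^2}{(1-t)^2}\,dt . \tag{S.5}
$$

To bound $\phi$, we use the transport cost argument of Liu et al. (2023). For $0<t<T$, put $s_t=\sigma_t/t$, $\delta=s_t-s_T$ and $U=(H_t-I_T)/T$. Along the ODE,

$$
\frac d{dr}\frac{Z_r^v}r=\frac{\nabla\log p_r(Z_r^v\mid Y)}{r^2}.
$$

The score is $-\mathbb E(W\mid I_r=x,Y=y)/\sigma_r$. The right side therefore has norm at most $\sqrt d/(\sigma_rr^2)=-\sqrt d\,\dot s_r$. Integrating from $t$ to $T$ gives

$$
\|U-\delta W\|=\|H_t/T-I_t/t\|\le\sqrt d\,\delta .
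$$

Squaring yields $2\delta\,\mathbb E(U\cdot W)\ge\|U\|^2$.

On the other hand, $H_t$ is a function of $(I_t,Y)$, and

$$
I_T/T=(\delta/s_t)X+(s_T/s_t)I_t/t .
$$

Thus $\|U\|^2\ge(\delta/s_t)^2\operatorname{mmse}(t)$, and

$$
\phi(t)\ge\frac{T(s_t-s_T)}{2s_t^2}\operatorname{mmse}(t).
$$

Fix $\epsilon>0$, and note that $s_t^2\sim\sigma_t^2\sim2(1-t)$ as $t\to1$. If $t_0$ is near one and $N$ is large, then

$$
\phi(t)^2\ge(1-\epsilon)\,\mathfrak d^2(1-t)/2\qquad\text{for }t_0\le t\le1-N(1-T).
$$

Substitute this in (S.5), and let $T\to1$ and then $\epsilon\to0$. This proves the lower bound.

For bounded conditional densities, the differential entropies satisfy

$$
\operatorname{Ent}(X\mid I_t,Y)=\operatorname{Ent}(X\mid Y)+\operatorname{Ent}(\sigma_tW)-\operatorname{Ent}(I_t\mid Y)\ge d\log\sigma_t-C .
$$

The left side is at most $\frac d2\log\{2\pi e\operatorname{mmse}(t)/d\}$. Hence $\mathfrak d>0$. $\square$

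### F.2 Proof of Theorem 3(ii)

The factor $1/\mathbb P(Y=y_0)$ cancels in $\mathsf Q\xi_t$, so we may take $Y$ constant. Let $a_1<\dots<a_N$ be the atoms, with masses $\omega_1,\dots,\omega_N$, and let $(a_l,a_{l+1})$ be a largest gap. Write $u_*=\omega_1+\dots+\omega_l$. Let $\Phi_t$ be the distribution function of $I_t$, and put $x_t=\Phi_t^{-1}(u_*)$.

The flow is increasing, so

$$
g_t=\Phi_T^{-1}\circ\Phi_t,\qquad g_t'(x)=p_t(x)/p_T(g_t(x)).
$$

Set $x=ta_1+\sigma_tW$ and $z_i=x+t(a_i-a_1)$. Then

$$
\mathsf Q\xi_t=\sigma_t^{-2}\sum_{i=1}^N\omega_i\,g_t'(z_i)\{a_i-D(z_i,t)\}. \tag{S.6}
$$

Choose $t_0\in(0,1/4)$ so small that $\Phi_t\{x_t+t(a_i-a_1)\}\in(u_*,u_*+\omega_{l+1})$ for all $i\ge2$ and $t\in[t_0,2t_0]$. By compactness, there is $\delta>0$ such that, for these $i$ and $t$ and for $|x-x_t|\le\delta$, the values $\Phi_t(z_i)$ stay in a fixed compact subset of that interval.

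The corresponding quantiles of $I_T$ lie within $O(\sigma_T)$ of $Ta_{l+1}$, where $p_T\ge c/\sigma_T$. Thus the terms with $i\ge2$ in (S.6) remain bounded as $T\to1$. On the same set of $(x,t)$, the quantities $D(x,t)-a_1$ and $p_t(x)$, and the density of $ta_1+\sigma_tW$, are bounded below. Therefore

$$
\|\mathsf Q\xi_t\|^2\ge c\int_{x_t-\delta}^{x_t+\delta}g_t'(x)^2\,dx-C\ge c\int_{g_t(x_t-\delta)}^{g_t(x_t+\delta)}\frac{dz}{p_T(z)}-C .
$$

Consider the interval of length $2\sigma_T^2$ centered at $T(a_l+a_{l+1})/2$. On it, $\Phi_T\to u_*$ uniformly. For $T$ near one, it therefore lies in the last domain of integration for every $t\in[t_0,2t_0]$. On this interval,

$$
p_T(z)\le\sigma_T^{-1}\exp\Big\{-\frac{(T\Lambda/2-\sigma_T^2)^2}{2\sigma_T^2}\Big\}\le C\sigma_T^{-1}e^{-\Lambda^2/(8\sigma_T^2)} .
$$

Hence $\|\mathsf Q\xi_t\|^2\ge c\sigma_T^3e^{\Lambda^2/(8\sigma_T^2)}$ throughout $[t_0,2t_0]$. Now apply (S.3). $\square$

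### F.3 Proof of Theorem 3(iii)

Every law on $[0,1]^d$ has covariance at most $(d/4)\mathbf I_d$. With $\kappa=1$, this gives

$$
\|\xi_t\|^2\le d\,\sigma_T^{-4}\|\nabla g_t(I_t,Y)\|^2 .
$$

The Itô isometry for the martingale $g_t(Z_t^v,Y)$ gives

$$
2\int_0^T\|\nabla g_t(I_t,Y)\|^2\,dt=\|G_T\|^2-\|G_0\|^2\le\mathcal R .
$$

Since $1/\rho=T\le1$, the claim follows. $\square$
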